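# The number of integer variables in single-level models of robust optimization problems with mixed-integer adjustments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many integer variables are needed to write a weakly connected adjustable robust problem as a single-level problem. Kronqvist, Li and Rolfes approximate a problem with $l$ binary adjustments by a mixed-integer program with $l$ binary variables. We allow mixed-integer convex models of any size whose constraints, like theirs, do not depend on the convex quadratic first-level cost. For every fixed uncertainty polytope of dimension $d\ge1$, we prove that an exact model needs $\Theta(l\,2^{dl})$ integer variables in the worst case. On the unit cube, with dual multipliers in $[0,1]$, order $2^{dl}$ are still needed for an additive error of $8^{-l}$. For DC power systems with two renewable generators, eleven storages and $T$ periods, the worst case over all networks is $2^{\Theta(T^2)}$. No complexity assumption is used. The number of continuous variables in the hard instances grows with the bounds.

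## 1. Introduction

Many planning decisions have to be taken before all data are known and can be corrected afterwards. Adjustable robust optimization (ARO), introduced in [BGGN04], models this situation with three levels: a plan, a worst-case scenario and an adjustment. We refer to [YGH19] for a survey. Since solvers for mixed-integer programs (MIPs) are highly developed, a common strategy is to replace the three levels by one MIP.

This is particularly difficult if the adjustments are discrete. Decision rules [BG15] and finite adaptability [BC10, HKW15] give single-level problems by restricting the adjustments. Kronqvist, Li and Rolfes [KLR23] consider *weakly connected* problems, in which the plan and the scenario enter only the right-hand side of the third level. They fix the $l$ binary adjustments, dualize, and relax the bilinear terms by McCormick envelopes. The result is a MIP with $l$ binary variables, intended mainly for instances in which the uncertainty has few nonzero coefficients. They attribute its error to the envelopes alone and suggest finer relaxations of the bilinear terms as a way to improve it. We determine how many integer variables such an improvement needs in order to become exact.

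The known obstruction comes from complexity theory. Goerigk, Lendl and Wulf [GLW22] show that ARO with mixed-binary adjustments and right-hand side uncertainty is $\Sigma_3^p$-hard; see also [PKGH26]. Unless the polynomial hierarchy collapses, this excludes efficiently constructible exact MIPs. It does not bound the number of integer variables when the convex part of a model is unrestricted. On the positive side, Kedad-Sidhoum, Medvedev and Meunier [KMM23] reformulate finite adaptability with right-hand side uncertainty exactly, for at most three policies or one uncertain parameter. They enumerate types of convex covers of the uncertainty set and treat intersection points as variables. Our upper bound also uses this idea.

Lower bounds on the number of integer variables are known for small formulations of combinatorial polytopes [CWZ18]. For formulations of unrestricted size, the basic tool is the midpoint lemma of Lubin, Vielma and Zadik [LVZ22], which we use. The closest geometric result is due to Bukh and Jeffs [BJ22], who show that $n$ convex sets in $\mathbb R^d$ have $e^{\Theta(n^d\log n)}$ intersection patterns. We adapt their induction on the dimension. Their count alone does not give our lower bound, since different patterns need not require different integer assignments.

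We consider models whose constraints do not depend on the first-level cost. For every fixed $d$-dimensional uncertainty polytope, we show that the worst-case number of integer variables in an exact model is $\Theta(l\,2^{dl})$. The lower bound holds with complete recourse, dual multipliers in $[0,1]$ and only $2d$ nonzero coefficients of the uncertainty. For such instances on the unit cube we also bound the number needed for a given error. We are not aware of an earlier lower bound of this kind for ARO. The hard instances are large, so the bounds are exponential in $dl$ but not in the input length.

The application in [KLR23] is the operation of a power system with renewable generators and storages. Its periods are coupled only through the states of charge, which might suggest that few storages lead to few integer variables. We construct meshed networks in which two renewable generators and eleven storages require $2^{\Theta(T^2)}$ integer variables for $T$ periods.

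Section 2 gives the setting and the general bounds. Section 3 transfers them to power systems, and Section 4 evaluates the lower bound for small parameters.

## 2. Single-level models for robust optimization with MIP adjustments

Following [KLR23], a weakly connected problem has the form
$$\min_{x\in\mathcal X}\ G(x)+Q(x),\qquad Q(x)=\sup_{h\in\Omega}\ \min_{y\in\mathcal Y(x,h)}c^\top y,\tag{1}$$
where $\min\emptyset=\infty$ and
$$\mathcal Y(x,h)=\{y\in\mathbb R^n\times\{0,1\}^l:\ A'y\ge b',\ By\ge B_xx+B_hh+b_0\}.$$
An *instance* consists of all these data except $G$. We assume the following throughout.

**Assumption 1.** The set $\mathcal X$ is a nonempty polytope, and $\Omega\subseteq\mathbb R^d$ is a polytope of dimension $d\ge1$ with $F$ facets. The cost $c^\top y$ is bounded below on the union of the sets $\mathcal Y(x,h)$ over $\mathcal X\times\Omega$.

Since $\Omega$ can be replaced by $B_h\Omega$, one may take $d$ to be at most the number of nonzero entries of $B_h$. We call a value $z\in\{0,1\}^l$ of the binary adjustments a *mode*, and write $f_z(x,h)$ for the third-level value in mode $z$. Each $f_z$ has a polyhedral epigraph. Hence $Q=\sup_h\min_zf_z$ is lower semicontinuous.

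An instance is *regular* if it has the following three properties:

- The nonzero rows of $B_h$ are the $2d$ signed unit vectors.
- Every $f_z$ is finite on $\mathcal X\times\Omega$.
- In every mode, all dual feasible multipliers of the rows $By\ge B_xx+B_hh+b_0$ lie in $[0,1]$.

Regular instances satisfy the boundedness assumption of [KLR23]. By duality, their functions $f_z(x,\cdot)$ are $1$-Lipschitz in the $\ell_1$-norm.

A *model with $r$ integer variables* is a convex set $\mathcal M\subseteq\mathcal X\times\mathbb R\times\mathbb R^r$. It replaces (1) by
$$\inf\{G(x)+\tau:\ (x,\tau,\zeta)\in\mathcal M,\ \zeta\in\mathbb Z^r\}.\tag{2}$$
The model has *error* $\varepsilon\in[0,\infty)$ if
$$\operatorname{val}(1)\le\operatorname{val}(2)\le\operatorname{val}(1)+\varepsilon$$
for every separable convex quadratic $G$. It is *exact* if $\varepsilon=0$.

Projections of convex sets are convex, so any number of auxiliary continuous variables is allowed. The MIP of [KLR23] has the form (2) with $r=l$, and its generator costs are separable quadratics. Independence of $G$ is essential, since otherwise $\mathcal M$ could consist of one optimal solution. In particular, our lower bounds do not concern algorithms that build a model for one given $G$.

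Let $\rho(\Omega,l)$ be the least $r$ such that every instance with uncertainty set $\Omega$ and $l$ binary adjustments has an exact model with $r$ integer variables.

**Remark 1.** The proof of [KLR23, Theorem 2] asserts that $\max_h$ and $\min_z$ can be interchanged, which would give $\rho(\Omega,l)\le l$. The inequality needed there for an upper bound is valid. Equality fails, as
$$\max_{h\in[0,1]}\min_{z\in\{0,1\}}|h-z|=\tfrac12<1=\min_{z\in\{0,1\}}\max_{h\in[0,1]}|h-z|.$$

### 2.1. A lower bound

We begin with the parity argument of [LVZ22], adapted to our notion of error.

**Lemma 1.** *Suppose that $Q\ge0$ and that $Q$ vanishes on a finite nonempty set $X\subseteq\mathcal X$. If $Q(\frac{a+a'}2)>\varepsilon$ for all distinct $a,a'\in X$, then every model with error $\varepsilon$ has at least $\log_2|X|$ integer variables.*

*Proof.* Let $(x,\tau,\zeta)$ be feasible for (2). The cost $G=k\|\cdot-x\|_2^2$ gives
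$$\tau\ge\min_{x'\in\mathcal X}\ k\|x'-x\|_2^2+Q(x').$$
Letting $k\to\infty$ and using lower semicontinuity, we obtain $\tau\ge Q(x)\ge0$.

For $a\in X$, the cost $G=k\|\cdot-a\|_2^2$ gives $\operatorname{val}(1)=0$. Hence there are feasible points $(x^{a,k},\tau^{a,k},\zeta^{a,k})$ with
$$k\|x^{a,k}-a\|_2^2+\tau^{a,k}\le\varepsilon+1/k.$$
In particular, $x^{a,k}\to a$. If $|X|>2^r$, some distinct $a,a'$ satisfy $\zeta^{a,k}\equiv\zeta^{a',k}\pmod 2$ for infinitely many $k$. The corresponding midpoints are feasible, so $Q(\frac12(x^{a,k}+x^{a',k}))\le\varepsilon+1/k$. In the limit, $Q(\frac{a+a'}2)\le\varepsilon$, a contradiction. ∎

We describe instances geometrically. A *system of size $K$ on $\Omega$* is a list of polytopes $P_1,\dots,P_K\subseteq\mathcal X\times\Omega$. Whenever we define such a polytope, intersection with $\mathcal X\times\Omega$ is understood. The *covering set* of the system is
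$$\{x\in\mathcal X:\ \{x\}\times\Omega\subseteq P_1\cup\dots\cup P_K\}.$$
If $x$ is outside the covering set, then some interior point of $\Omega$ is uncovered, because the union is closed.

**Lemma 2.** *For every system of size at most $2^l$ with nonempty union, there is a regular instance with $l$ binary adjustments and*
$$Q(x)=\max_{h\in\Omega}\ \min_z\ \operatorname{dist}_1\big((x,h),P_z\big).$$
*In particular, $Q\ge0$, and its zero set is the covering set.*

*Proof.* Delete the empty polytopes and repeat others, so that the list is indexed by $z\in\{0,1\}^l$. Put
$$R=\operatorname{conv}\bigcup_z\,(P_z\times\{z\}).\tag{3}$$
As the third level, take
$$\min\ \mathbf 1^\top s\quad\text{s.t.}\quad s\ge\pm\big((x,h)-(\tilde x,\tilde h)\big),\quad(\tilde x,\tilde h,z)\in R,\quad z\in\{0,1\}^l.$$
Since $z$ is a vertex of the cube, the constraint involving $R$ says that $(\tilde x,\tilde h)\in P_z$. Thus $f_z$ is the stated distance. The dual constraint of $s_j$ says that the two nonnegative multipliers of its rows sum to one. ∎

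The next lemma is the main step. With one more uncertain parameter, the same $K$ modes can test $m$ covering conditions at once. As in [BJ22, Proposition 4], the given configurations are placed on different facets of a convex set. Here we must also cover everything else without hiding an uncovered point.

**Lemma 3.** *Let $X_0,\dots,X_{m-1}\subseteq\mathcal X$ be the covering sets of $m$ systems of size $K$ on $[0,1]^d$. Then $\bigcap_aX_a$ is the covering set of a system of size $K+2m-1$ on $[0,1]^{d+1}$.*

*Proof.* Let $P_{a,1},\dots,P_{a,K}$ be the system for $X_a$. After scaling, we may work on the box
$$(u,s,t)\in[0,1]^{d-1}\times[0,2m-1]\times[0,4m^2].$$
Put $I_a=[2a,2a+1]$, and define the affine functions
$$\lambda_a(s)=s^2-(s-2a)(s-2a-1).$$
Checking the two endpoints of $I_a$ shows that
$$0\le\lambda_a(s)<4m^2\quad\text{and}\quad\lambda_a(s)-\lambda_{a'}(s)\ge2\qquad(s\in I_a,\ a'\ne a).\tag{4}$$

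Describe each $P_{a,z}$ by affine inequalities $\varphi(x,u,s)\le0$. Choose $M>0$ larger than all values $\varphi(x,u,s-2a)$ with $x\in\mathcal X$ and $(u,s)$ in the above ranges. Define $P'_z$ by
$$\varphi(x,u,s-2a)\le M\,(t-\lambda_a(s))\quad\text{for all $a$ and all inequalities $\varphi\le0$ of }P_{a,z}.\tag{5}$$
Add the $2m-1$ polytopes
$$\{s\in I_a,\ t\le\lambda_a(s)\}\quad(0\le a<m),\qquad\{2a-1\le s\le2a\}\quad(1\le a<m).\tag{6}$$

Let $x\in\bigcap_aX_a$. A point outside the polytopes (6) has $s\in I_a$ and $t>\lambda_a(s)$ for some $a$. Choose $z$ with $(x,u,s-2a)\in P_{a,z}$. The inequalities (5) with index $a$ have a nonpositive left side and a positive right side. Those with index $a'\ne a$ have a right side of at least $2M$, by (4). Hence the point lies in $P'_z$.

Conversely, let $x\notin X_a$. Choose $(u,s_0)$ with $0<s_0<1$ such that $(x,u,s_0)$ lies in no $P_{a,z}$. Set $s=s_0+2a$ and $t=\lambda_a(s)+\eta$. For small $\eta>0$, this point lies in the box, avoids (6), and violates an inequality (5) for every $z$. ∎

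**Theorem 1.** *Let $\Omega$ be any $d$-dimensional polytope and let $2^l\ge12d$. There is a regular instance with $l$ binary adjustments for which every exact model has at least*
$$\frac l4\left(\frac{2^l}{4d}\right)^d$$
*integer variables.*

*Proof.* For positive integers $q$ and $m$, let $A=\{0,\dots,m-1\}^{d-1}$ and $\mathcal X=[0,q-1]^{A\times\{1,\dots,q\}}$. For each $\alpha\in A$, consider the system on $[0,1]$ given by
$$x_{\alpha,z}\le qh\le x_{\alpha,z}+1,\qquad z=1,\dots,q.$$
A family of $q$ closed unit intervals covers $[0,q]$ only by tiling it. Thus $x$ is in the covering set exactly when $(x_{\alpha,1},\dots,x_{\alpha,q})$ is a permutation of $(0,\dots,q-1)$.

Apply Lemma 3 in $d-1$ rounds, each time merging the systems in groups of $m$. This gives one system of size $q+(d-1)(2m-1)$ on $[0,1]^d$. Its covering set $X$ consists of the vectors in which every block is a permutation, so
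$$\log_2|X|=m^{d-1}\log_2q!.\tag{7}$$
All points of $X$ have the same Euclidean norm. Hence no midpoint of two distinct points of $X$ belongs to $X$.

Now place a scaled copy of the cube inside $\Omega$ and add the $2d$ closed outer halfspaces of its facets. The resulting system on $\Omega$ has the same covering set. Take $q=2^{l-2}\ge3d$ and $m=\lceil q/d\rceil$. The size of the system is at most
$$q+(2q+d)+2d\le2^l.$$
By Lemmas 1 and 2, the number (7) is a lower bound for a regular instance. Since $q!\ge q^{q/2}$ and $l\ge4$, it is at least
$$\left(\frac qd\right)^{d-1}\frac q2\,(l-2)\ge\frac l4\left(\frac qd\right)^d.\qquad∎$$

The instance has $qm^{d-1}$ first-level variables. We show next that, for fixed $\Omega$, no number of continuous variables or constraints can raise the order of the bound.

### 2.2. A matching upper bound

The *nerve* of a finite family of sets is the simplicial complex of its subfamilies with a common point. We use the following form of the nerve theorem [BKRR22, Theorem 3.9]. For a finite family of closed convex sets in $\mathbb R^d$, the nerve and the union are homotopy equivalent, and the induced homology isomorphisms commute with the inclusion of a subfamily.

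**Theorem 2.** *Suppose that the third level can be restricted to $K$ modes without changing $Q$, and put $\nu=K+F+d+1$. Then there is an exact model with polyhedral $\mathcal M$ and at most*
$$\left\lceil\binom{\nu-1}{d}\log_2\frac{e\nu}{d+1}\right\rceil$$
*binary variables. Consequently, if $2^l\ge\max\{12d,F+d+1\}$, then*
$$\frac l4\left(\frac{2^l}{4d}\right)^d\le\rho(\Omega,l)\le(l+2)\left(\frac{6\cdot2^l}{d}\right)^d.\tag{8}$$

*Proof.* Let $E=\{(x,\tau)\in\mathcal X\times\mathbb R:Q(x)\le\tau\}$, and fix a $d$-simplex $\Sigma\supseteq\Omega$. To $w=(x,\tau)\in\mathcal X\times\mathbb R$ we associate closed convex sets $C_0(w),\dots,C_{\nu-1}(w)$, in this order:

- the $d+1$ closed outer halfspaces of the facets of $\Sigma$;
- the $F$ closed outer halfspaces of the facets of $\Omega$;
- the $K$ sets $\{h\in\Omega:f_z(x,h)\le\tau\}$.

Let $U(w)$ be their union. The halfspaces cover exactly the complement of $\operatorname{int}\Omega$. Therefore $w\in E$ if and only if $U(w)=\mathbb R^d$.

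Let $\mathcal N(w)$ consist of the $(d+1)$-element index sets $I$ with $\bigcap_{i\in I}C_i(w)\ne\emptyset$. Write $\partial$ for the simplicial boundary operator over $\mathbb F_2$, and put $I_0=\{0,\dots,d\}$. We claim that
$$w\in E\iff\partial I_0\in\operatorname{span}\{\partial I:I\in\mathcal N(w)\}.\tag{9}$$

The first $d+1$ sets have union $\mathbb R^d\setminus\operatorname{int}\Sigma$. Their nerve is the boundary of a $d$-simplex, whose reduced homology in degree $d-1$ is generated by $\partial I_0$. By the nerve theorem, the right side of (9) holds exactly when the map
$$\tilde H_{d-1}(\mathbb R^d\setminus\operatorname{int}\Sigma;\mathbb F_2)\to\tilde H_{d-1}(U(w);\mathbb F_2)$$
is zero. It is zero if $U(w)=\mathbb R^d$. Otherwise, choose $p\notin U(w)$. Then $p\in\operatorname{int}\Sigma$, and the inclusion $\mathbb R^d\setminus\operatorname{int}\Sigma\subseteq\mathbb R^d\setminus\{p\}$ is a homotopy equivalence that factors through $U(w)$. Hence the map is nonzero, which proves (9).

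For $0\notin I$, the identity $\partial\partial(I\cup\{0\})=0$ expresses $\partial I$ through boundaries of sets containing $0$. So all the vectors $\partial I$ span a space of dimension at most $k=\binom{\nu-1}{d}$, and at most $k$ summands are needed in (9).

For each family $\mathcal I$ of at most $k$ index sets of size $d+1$ with $\sum_{I\in\mathcal I}\partial I=\partial I_0$, define
$$E_{\mathcal I}=\{w\in\mathcal X\times\mathbb R:\ \text{for each }I\in\mathcal I\text{ there is }h^I\in\textstyle\bigcap_{i\in I}C_i(w)\}.$$
By (9), $E$ is the union of these sets. Each is a polyhedron, because the condition $h\in C_i(w)$ is polyhedral in $(w,h)$. Since $\binom\nu{d+1}=k\nu/(d+1)$, the number of families is at most
$$\sum_{j\le k}\binom{k\nu/(d+1)}{j}\le\left(\frac{e\nu}{d+1}\right)^k.$$

Each nonempty $E_{\mathcal I}$ is bounded in $x$, bounded below in $\tau$, and closed under increasing $\tau$. It is therefore the sum of a polytope $R_{\mathcal I}$ and the ray in direction $\tau$. Assign distinct binary vectors $\zeta_{\mathcal I}$ to these families. Let $\mathcal M$ be the sum of $\operatorname{conv}\bigcup_{\mathcal I}(R_{\mathcal I}\times\{\zeta_{\mathcal I}\})$ and the same ray. The points of $\mathcal M$ with integral $\zeta$ project onto $E$, so the model is exact.

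For (8), take $K=2^l$. Then $\nu\le2K$, so $k\le(2eK/d)^d$ and $\log_2\frac{e\nu}{d+1}\le l+2$. The lower bound is Theorem 1. ∎

Thus $\rho(\Omega,l)=\Theta(l\,2^{dl})$ for every fixed $\Omega$. Theorem 2 counts integer variables only, and its polyhedron may have very many facets.

### 2.3. Approximate models

The exponential dependence on $d$ remains when an error is allowed.

**Theorem 3.** *Let $\Omega=[0,1]^d$, $\varepsilon>0$, and let $m$ be a positive integer. Consider regular instances with $l$ binary adjustments.*

*(a) Every such instance has a model with error $\varepsilon$ and $l\lceil d/(2\varepsilon)\rceil^d$ binary variables.*

*(b) If $m^{2d}\le2^l$ and $\varepsilon<1/(8m)$, some such instance needs at least $\lfloor l/2\rfloor m^d$ integer variables for error $\varepsilon$.*

*(c) If $3dm\le2^l$ and $\varepsilon<1/(8d^2m^3)$, some such instance needs at least $m^d$ integer variables for error $\varepsilon$. In particular, error $8^{-l}$ can require $\lfloor2^l/(3d)\rfloor^d$ integer variables.*

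*Proof.* (a) Divide $\Omega$ into $\lceil d/(2\varepsilon)\rceil^d$ equal cubes with centers $h^p$. Every scenario is within $\ell_1$-distance $\varepsilon$ of a center. By the Lipschitz property, the constraints $y^p\in\mathcal Y(x,h^p)$ and $\tau\ge c^\top y^p+\varepsilon$, for all $p$, form a model with error $\varepsilon$.

In (b) and (c) we use the following fact. If a point violates a valid inequality of a polytope by $\eta$, and all coefficients have absolute value at most one, then its $\ell_1$-distance from the polytope is at least $\eta$.

(b) Divide $\Omega$ into $m^d$ equal cubes with centers $h^p$, and put $q=2^{\lfloor l/2\rfloor}$. Let $\mathcal X$ be the product of $m^d$ standard simplices in $\mathbb R^q$. Take the $qm^d\le2^l$ polytopes
$$\|h-h^p\|_\infty\le x_{p,j}/(2m).$$
All $q^{m^d}$ vertices of $\mathcal X$ lie in the covering set. At a midpoint $x$ of two distinct vertices, some $p$ has $x_{p,j}\le\frac12$ for all $j$. Obtain $h$ from $h^p$ by adding $3/(8m)$ to the first coordinate. Then $(x,h)$ has distance at least $1/(8m)$ from every polytope. Lemmas 1 and 2 give the claim.

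(c) We first work on $[0,m]^d$. Put
$$\delta=\frac1{2dm^2},\qquad\gamma=\frac\delta{4d},\qquad\theta(j)=j+\delta j^2.$$
For $p\in A=\{0,\dots,m-1\}^d$, let $|p|=\sum_ip_i$ and $u(p)=(\theta(p_1),\dots,\theta(p_d))$. Then
$$|p|\le\mathbf 1^\top u(p)\le|p|+\tfrac12.\tag{10}$$
Let $U_p=\{h:\|h-u(p)\|_\infty\le\gamma\}$ and $\mathcal X=[0,1]^A$. The system contains the $dm$ *slabs*
$$\theta(j)+\gamma\le h_i\le\theta(j+1)-\gamma\qquad(1\le i\le d,\ 0\le j<m),$$
where the upper bound is omitted for $j=m-1$. For $\sigma\in\{0,\dots,d(m-1)\}$ and $\xi\in\{0,1\}$, it also contains
$$P_{\sigma,\xi}=\operatorname{conv}\bigcup_{|p|=\sigma}\big(\{x\in\mathcal X:x_p=\xi\}\times U_p\big).$$
Its size is at most $3dm$. Every $h\ge0$ outside the slabs lies in some $U_p$. Hence $\{0,1\}^A$ is contained in the covering set.

Suppose that $x_p=\frac12$. We show that $(x,u(p))$ has distance at least $\gamma$ from every polytope. This is clear for the slabs. For $P_{\sigma,\xi}$ with $\sigma\ne|p|$, inequality (10) gives a distance of at least $\frac12-d\gamma\ge\gamma$.

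For $\sigma=|p|$, consider
$$\psi(h)=\sum_i\frac{h_i-\theta(p_i)}{1+2\delta p_i},$$
whose denominators lie in $[1,2]$. Any $p'\ne p$ with $|p'|=|p|$ differs from $p$ in at least two coordinates, so
$$\psi(u(p'))=\sum_i(p_i'-p_i)+\delta\sum_i\frac{(p_i'-p_i)^2}{1+2\delta p_i}\ge\delta.$$
Consequently, $\delta|x_p-\xi|\le\psi(h)+d\gamma$ holds on every set in the union defining $P_{\sigma,\xi}$. This inequality is linear for $x\in\mathcal X$, so it is valid for $P_{\sigma,\xi}$. Our point violates it by $\delta/4\ge\gamma$.

Scaling $h$ by $1/m$ reduces distances by a factor of at most $m$. The instance of Lemma 2 therefore has $Q\ge\gamma/m=1/(8d^2m^3)$ at every midpoint of two distinct points of $\{0,1\}^A$. Lemma 1 gives the bound $m^d$. For the last statement, take $m=\lfloor2^l/(3d)\rfloor$ and note that $8d^2m^3<8^l$. ∎

For fixed $d$ and $2^{-l/(2d)}\le\varepsilon<1/8$, parts (a) and (b) show that the worst case over regular instances is $\Theta(l\varepsilon^{-d})$. In this range, a uniform grid of scenarios is optimal up to a factor depending on $d$.

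## 3. Application to smart converters in power systems

We recall the model of [KLR23, Section 3], with $T$ periods of unit length.

1. **Network.** A line $\{i,j\}$ with reactance $\chi_{ij}>0$ carries the flow $(\vartheta_i^t-\vartheta_j^t)/\chi_{ij}$, where $\vartheta^t$ are the phase angles. Its absolute value is bounded by the line limit. At each bus, the net injection equals the outgoing flow. The root bus may trade any amount, and the loads are known.
2. **Conventional generators.** Their day-ahead set points form $x$ and lie in ranges that may depend on $t$. Within these ranges, the outputs can later be regulated up to given limits. The day-ahead trade is an affine function of $x$, and we eliminate it.
3. **Renewable generators.** There are $g$ of them, with outputs $0\le\tilde h^t\le h^t$. The uncertain capacities lie in $\Omega=\{h:0\le h^t\le P^+,\ \mathbf 1^\top h^t\ge\Gamma^t\text{ for all }t\}$, where $\Gamma^t\ge0$.
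4. **Storages.** There are $S$ lossless storages. In each period, a storage is idle, charges or discharges, with rates in given intervals. Its state of charge has bounds that may depend on $t$.

The MIP of [KLR23] has $2ST$ binary variables, which describe $3^{ST}$ modes.

The third-level value is nonincreasing in $h$. We may therefore replace $\Omega$ by the face on which $\mathbf 1^\top h^t=\Gamma^t$ for all $t$. This face has dimension at most $(g-1)T$ and at most $2gT$ facets. If it is a point, the problem is already single-level. Otherwise Theorem 2 applies.

For the lower bounds, we first show that line limits can impose arbitrary linear constraints.

**Lemma 4.** *Consider $D$ devices, each a generator or a storage, and polytopes $R^1,\dots,R^T\subseteq[-1,1]^D$. The devices can be placed in a network with auxiliary loads and conventional generators such that their net outputs $o^t$ in period $t$ extend to a feasible power flow if and only if $o^t\in R^t$. This holds for all set points of the auxiliary generators.*

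*Proof.* Normalize the root angle to zero. Each device $j$ has its own bus $j^0$. Every further bus has a large load $L$ and a generator that can be regulated over its whole range. By choosing this range in each period, we can prescribe the net injection of the bus, or make it *free* in $[-L,L]$. Lines have limit $L$ unless stated otherwise.

Given weights $\omega_i>0$ on some buses and numbers $\alpha^-<\alpha^+$, put $W=1+\sum_i\omega_i$. A *meter* is a new bus with injection $-(\alpha^-+\alpha^+)/2$. It is joined to each bus $i$ with reactance $1/\omega_i$, and to the root with reactance $1$ and limit $(\alpha^+-\alpha^-)/(2W)$. Its balance equation gives it the angle
$$\frac1W\Big(\sum_i\omega_i\vartheta_i-\frac{\alpha^-+\alpha^+}2\Big).$$
Thus the line limit says that $\sum_i\omega_i\vartheta_i\in[\alpha^-,\alpha^+]$. We can switch a meter off in a period by making it free, since its angle may then be zero.

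For each device, add free buses $j^+$ and $j^-$. Two meters with unit weights and intervals $[-1,0]$ and $[0,1]$ force $\vartheta_{j^+}+\vartheta_{j^-}=0$. Two more such meters force $\vartheta_{j^0}=0$. The latter have angles $\pm\frac14$, so their flows to $j^0$ cancel. Join $j^0$ to $j^-$ with reactance $1$. The balance at $j^0$ now gives
$$o_j=-\vartheta_{j^-}=\vartheta_{j^+}.$$

Every nonzero linear form in $o$ is therefore a positive combination of angles at the buses $j^\pm$. For each inequality $a^\top o\le\alpha^+$ describing $R^t$, add a meter that is switched on only in period $t$. Choose its $\alpha^-<\alpha^+$ below the minimum of $a^\top o$ on $[-1,1]^D$.

A feasible flow then has $o^t\in R^t$. Conversely, for $o^t\in R^t$ the angles above are bounded independently of $L$. For large $L$, they satisfy the remaining line limits and the balances at the free buses. ∎

In both constructions below, $P^+=\mathbf 1$ and $\Gamma^t=1$. The relevant scenarios of a period then form the standard simplex $\Delta\subseteq\mathbb R^g$. The polytopes $R^t$ will require $\tilde h^t\in\Delta$, so that $\tilde h^t\le h^t$ forces $\tilde h^t=h^t$ for $h^t\in\Delta$.

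All intra-day prices and penalties are zero. Hence $Q$ is $0$ on robustly feasible schedules and $\infty$ elsewhere. When applying Lemma 1, we fix all set points that do not affect $Q$. A *switch* is a storage that starts full, has capacity $T$, and operates only at rate $1$. If $R^t$ makes its net output nonnegative, that output is an arbitrary binary number.

**Corollary 1.** *Fix $g\ge2$ and $T=1$, and let all storages start full. As $S\to\infty$, the worst-case number of integer variables needed for an exact model, over all networks, is $\Theta(S\,2^{(g-1)S})$. The lower bound holds for every finite error, on instances without complete recourse.*

*Proof.* A full storage cannot charge at a positive rate, so Theorem 2 applies with $K=2^S$.

For the lower bound, take the system from Theorem 1 on $\Delta$, with $d=g-1$ and $l=S$, and scale $\mathcal X$ to a unit cube. Use one conventional generator without regulation for each coordinate of $x$, together with $g$ renewable generators and $S$ switches. Apply Lemma 4 to the polytope (3). The robustly feasible schedules are exactly the points of the covering set, so Lemma 1 applies for every finite $\varepsilon$. ∎

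Over several periods, a fixed number of storages is enough.

**Corollary 2.** *Fix $g\ge2$ and $S\ge11$. Let $r(T)$ be the worst-case number of integer variables needed for an exact model, over all networks with $T$ periods. Then*
$$\big(\tfrac14-o(1)\big)(g-1)(S-10)\,T^2\le\log_2r(T)\le\big(\log_23+o(1)\big)(g-1)S\,T^2.$$
*The lower bound holds for every finite error, on instances without complete recourse.*

*Proof.* The upper bound is Theorem 2 with $K=3^{ST}$. For the lower bound, we spread the system of Theorem 3(c) over time. Let $T$ be large and put
$$S'=S-10,\quad T_1=\lceil T/2\rceil,\quad d=(g-1)(T-T_1),\quad m=\lfloor2^{S'T_1}/(3d)\rfloor.$$
We keep the notation of that proof, but choose $\gamma>0$ sufficiently small at the end.

*Passing data between periods.* Ten storages form two banks of five. They start empty and have rates in $[0,1]$. One bank must be empty after every odd period, and the other after every even period. The vector $w^t$ charged by one bank in period $t$ is therefore discharged in period $t+1$, and $w^0=0$. We suppress a scaling factor that places these vectors in $[0,1]^5$.

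The other $S'$ storages are switches with outputs $z^t$. The vector $x\in[0,1]^A$ consists of the period-$T$ set points of generators without regulation. By Lemma 4, we may constrain $(\tilde h^t,z^t,w^{t-1},w^t)$, together with $x$ if $t=T$, to a polytope $R^t$.

We take $R^t$ to be the convex hull of the *moves* from $w^{t-1}$ to $w^t$ listed below. In each move, $\tilde h^t\in\Delta$, $z^t\in[0,1]^{S'}$ and $x\in[0,1]^A$ are arbitrary unless restricted. Write $[a,k,\kappa]=(a,a^2,k,k^2,\kappa)$.

*Periods $t\le T_1$.* A move picks $z^t\in\{0,1\}^{S'}$ and an integer $0\le a<2^{S'(t-1)}$. It goes from $[a,0,0]$ to $[a',0,0]$, where $a'$ results from appending the binary digits $z^t$ to $a$.

A point of a parabola is not a convex combination of other points of the parabola, and the actual output $z^t$ is a vertex of the cube. By induction, all moves with positive weight in a period share the same $a$ and $z^t$. So the possible values of $w^{T_1}$ are exactly the vectors $[a,0,0]$ with integer $0\le a<2^{S'T_1}$. Let each such $a$ name a slab or a pair $(\sigma,\xi)$, so that all of these are named.

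*Periods $t>T_1$.* Identify $\Delta$ affinely with $\{h\in\mathbb R^{g-1}_{\ge0}:\mathbf 1^\top h\le(g-1)m\}$. The renewable outputs of these periods then form a vector in $\mathbb R^d_{\ge0}$.

If $a$ names a slab, a move goes from $[a,0,0]$ to itself. It requires the slab inequalities in the period that contains the coordinate of the slab.

If $a$ names $(\sigma,\xi)$, a move starts at $[a,k,\kappa]$. Here $0\le k<m^{(g-1)(t-T_1-1)}$ is an integer with digit sum $\kappa$ in base $m$. The move picks $p^t\in\{0,\dots,m-1\}^{g-1}$ and requires $|\tilde h_i^t-\theta(p_i^t)|\le\gamma$ for all $i$. It ends at $[a,k',\kappa+|p^t|]$, where $k'$ results from appending $p^t$ to $k$. In period $T$, it also requires $\kappa+|p^t|=\sigma$ and $x_p=\xi$, where $p\in A$ is the digit string of $k'$.

*Feasible schedules.* Every $x\in\{0,1\}^A$ is robustly feasible. Indeed, the part of any scenario after period $T_1$ lies in a slab or in some $U_p$. In the second case, the operator names $(|p|,x_p)$ and picks the digits of $p$.

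*Infeasible schedules.* Let $x_p=\frac12$, and consider a scenario in $\Delta^T$ that equals $u(p)$ after period $T_1$. Suppose that an adjustment exists. The coordinates $(a,a^2)$ force all moves of positive weight after $T_1$ to have the same $a$. This $a$ cannot name a slab, so it names some $(\sigma,\xi)$.

Consider first the moves for this $a$ with $\gamma=0$. Regard the convex weights in each period as probabilities, and let $\pi_i$ be the random digit picked for coordinate $i$. The renewable outputs and the last coordinates of the $w^t$ give
$$\mathbb E\,\theta(\pi_i)=\theta(p_i)\quad\text{for all }i,\qquad\sum_i\mathbb E\,\pi_i=\sigma.$$
Since $0\le\theta(j)-j\le1/(2d)$ for every digit $j$, we get $\mathbf 1^\top u(p)\in[\sigma,\sigma+\frac12]$. By (10), $\sigma=|p|$.

Jensen's inequality gives $\mathbb E\,\pi_i\le p_i$. The sums agree, so equality holds for all $i$. Strict convexity of $\theta$ now forces $\pi_i=p_i$ with probability one. Induction on the coordinates $(k,k^2)$ shows that every move of positive weight in period $T$ has digit string $p$. Hence $x_p=\xi$, a contradiction.

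The same infeasibility holds for all sufficiently small $\gamma>0$. Otherwise, take adjustments along a sequence $\gamma\to0$. There are finitely many choices of $p$, $a$ and the discrete data of the moves, and all remaining quantities lie in compact sets. A subsequence would converge to a solution with $\gamma=0$ of the kind just excluded.

Lemma 1 gives $r(T)\ge m^d$, and $d\log_2m=(\frac14-o(1))(g-1)S'T^2$. ∎

**Remark 2.** Zero intra-day costs satisfy the price condition of [KLR23, Remark 1], under which the MIP given there is stated to be exact. By the corollaries, this condition alone does not guarantee an exact model with $2ST$ integer variables. Our networks are purpose-built and large, so we make no claim about the test systems of [KLR23].

## 4. Numerical examples

On the unit cube, the proof of Theorem 1 applies whenever $q+(d-1)(2m-1)\le2^l$. Evaluating (7) gives the following lower bounds.

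| $d$ | $l$ | $q$ | $m$ | First-level variables | Integer variables in any exact model |
|---|---|---|---|---|---|
| 1 | 2 | 4 | – | 4 | at least 5 |
| 2 | 4 | 11 | 3 | 33 | at least 76 |
| 3 | 8 | 128 | 32 | 131,072 | more than 730,000 |

Thus $l$ integer variables are already insufficient for one uncertain parameter and two binary adjustments. For $d=1$, taking $q=2^l$ in (7) and comparing with Theorem 2 also gives the leading constant:
$$\rho([0,1],l)=(1+o(1))\,l\,2^l.$$

## 5. Conclusion

For a fixed $d$-dimensional uncertainty polytope, exact models of weakly connected problems need $\Theta(l\,2^{dl})$ integer variables in the worst case, provided that their constraints do not depend on the first-level cost. Hence no convex refinement of the McCormick envelopes makes the MIP of [KLR23] exact on all instances. In the power system model, the worst case over all networks is $2^{\Theta(T^2)}$ for fixed $g\ge2$ and $S\ge11$.

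We have not determined the leading constant for $d\ge2$, the tight order for all errors $\varepsilon$, or the growth in $T$ with fewer storages or on radial networks.
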